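# THE MINIMUM CUT OF AN EXPOSURE MAPPING SETS THE MINIMAX RATE IN OBSERVATIONAL STUDIES WITH NETWORK INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When exposure probabilities are computed from estimated treatment propensities, a doubly robust estimator is left with the product of one propensity error and one outcome error. We ask how many propensity errors this product can be made to contain. For a correctly specified monotone exposure mapping on a bounded-degree network, the answer is the minimum cut $k$ of the mapping. Suppose that the features have dimension $p$ and a known density, the propensity is $\alpha$-Hölder, and the outcome regressions are $\beta$-Hölder in the features of a whole neighborhood. We prove that root-$n$ estimation is possible if and only if $k\alpha+\beta\ge p/2$. Below this threshold, the minimax error is $n^{-\{(k+1)\alpha+2\beta\}/(p+2\alpha+2\beta)}$ up to logarithms, on a range that includes all $\beta\le\alpha$. The lower bound holds for every $\alpha$ and $\beta$. At $k=1$ these are the classical limits for independent data. For $k\ge2$ they are strictly better, so interference can make confounding easier to remove.

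## 1 INTRODUCTION

Under network interference, a node's exposure is determined by the treatments of several nodes. In an observational study, its exposure probability inherits the errors in all of their estimated propensities. Anonymous (2026) studies this propagation and proposes Propagation-Integrated Inference (PIN). PIN applies a second-order correction to the *remaining propensity–outcome product error*. Its guarantees require that product to be $o(n^{-1/2})$.

We ask whether a product of two errors is the true obstacle. A node that needs three of five neighbors to be treated can become exposed in many ways, and no two neighbors can prevent its exposure. We show that this redundancy makes propensity errors multiply, and we determine how much any estimator can gain from it.

Our method, *propagated weighting*, reverses the usual order of operations. The usual method passes propensities through the network and then inverts the result. We first divide each treatment by its propensity and then pass these ratios through the network.

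The theory has three parts: an upper bound, a lower bound over all estimators, and conservative confidence intervals. One consequence concerns majority exposure among $2k-1$ neighbors. Its effect is estimable at the root-$n$ rate with no smoothness of the outcomes as soon as $\alpha\ge p/(2k)$. An ordinary treatment effect requires $\alpha\ge p/2$.

## 2 Network Interference

Let $A$ be a fixed undirected network on $n$ nodes with maximum degree at most $\Delta$. Let $B_i$ be the ball of radius $R$ around node $i$. Each node has features $H_i\in[0,1]^p$, an unobserved disturbance $\varepsilon_i$, a binary treatment $D_i$, and an outcome $Y_i$.

Fix $\alpha>0$, $\beta\ge0$ and $\Lambda\ge3$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives of order less than $s$ and the $(s+1-\lceil s\rceil)$-Hölder constants of the highest ones. For $s=0$ it is the supremum norm, with no continuity required.

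**Assumption 1.** The pairs $(H_i,\varepsilon_i)$ are independent, and each $H_i$ has a known density $f$ with $\Lambda^{-1}\le f\le\Lambda$. Given all these pairs, the $D_i$ are independent Bernoulli$(e(H_i))$ variables. The unknown propensity satisfies $\Lambda^{-1}\le e\le1-\Lambda^{-1}$ and $\|e\|_{C^\alpha}\le\Lambda$.

**Assumption 2.** The exposure $T_i=T_i(D_{B_i})\in\{0,1\}$ is a known, nonconstant, coordinatewise nondecreasing function. It is correctly specified: $Y_i=Y_i(T_i)$.

**Assumption 3.** Each $Y_i(t)\in[-1,1]$ is a function of $(H_j,\varepsilon_j)_{j\in B_i}$. The regression $m_{i,t}(H_{B_i})=\mathbb E[Y_i(t)\mid H]$ satisfies $\|m_{i,t}\|_{C^\beta}\le\Lambda$.

The regressions may differ arbitrarily between nodes. The estimands are
$$\mu(t)=\frac1n\sum_iY_i(t),\qquad \tau=\mu(1)-\mu(0).$$
Under Assumption 2, these are the estimands of PIN. Write $\mathcal R_n(t)=\inf_{\hat\mu}\sup\mathbb E|\hat\mu-\mu(t)|$. The infimum is over possibly randomized functions of $(H,D,Y)$. The supremum is over all models satisfying the assumptions for the given network, mappings and density.

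The **cut number** $k_i(t)$ is the smallest number of treatments that must be changed in the assignment $(t,\dots,t)$ to make $T_i\ne t$. If exposure means that at least $c$ of $d$ neighbors are treated, then $k_i(1)=d-c+1$ and $k_i(0)=c$.

In bounds, $c$ and $C$ denote positive constants depending only on $p,\alpha,\beta,\Delta,R,\Lambda$, and $n$ is sufficiently large.

## 3 Observational Network Interference: Challenges

Inverse weighting by exposure probabilities was developed by Aronow and Samii (2017). Observational methods include those of Forastiere et al. (2021), Ogburn et al. (2024), Emmenegger et al. (2025), and PIN. These works give sufficient conditions for particular estimators. The minimax theories of Kandiros et al. (2026) and Karwa and Airoldi (2026) concern experiments, where propensities are known.

The closest results are for independent data. Robins et al. (2009, 2017) obtain the root-$n$ threshold $\alpha+\beta\ge p/2$. Below it they obtain the rate $n^{-2(\alpha+\beta)/(p+2\alpha+2\beta)}$, provided the feature density among observed units is known or sufficiently smooth. We use their ideas of projection kernels and of truncating products of resolutions. We estimate different factors from separate samples, as in Newey and Robins (2018). Mackey et al. (2018) study remainders of higher order in other models. To our knowledge, the dependence of the Hölder minimax rate on the exposure mapping has not been determined. Three challenges arise.

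**Order.** The inverse of an exposure probability is sensitive at first order to each propensity in it. Different weights are needed to obtain a product of $k$ errors.

**Resolution.** Below the threshold, propensities must be resolved on cells that are mostly empty. Doing this for several neighbors at once multiplies their variances.

**Optimality.** An estimator can divide its resolution among the $k$ nodes of a cut in many ways. A lower bound has to defeat all of them at once.

## 4 Propagated Weighting

We describe exposure $t=1$. For $t=0$, replace $D$ by $1-D$, $e$ by $1-e$, and $T_i(\mathbf d)$ by $1-T_i(\mathbf 1-\mathbf d)$.

### 4.1 Step 1: Propagate the Weights

The map from propensities to the exposure probability is the polynomial
$$\pi_i(z)=\sum_{\mathbf d:\,T_i(\mathbf d)=1}\ \prod_{j\in B_i}z_j^{d_j}(1-z_j)^{1-d_j}.\tag{1}$$
We evaluate it at the inverse-weighted treatments.

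**Proposition 4.1.** *Fix a function $a$, and put $r=1-ea$ and $W_i=\pi_i\big((D_ja(H_j))_{j\in B_i}\big)$. Then $W_i=0$ whenever $T_i=0$. For bounded coefficients $c_{i,S}$,*
$$\mathbb E[W_i\mid H,\varepsilon]=1-\sum_{S\subseteq B_i:\ |S|\ge k_i(1)}c_{i,S}\prod_{j\in S}r(H_j).\tag{2}$$
*The same holds with a different function $a$ for each $j$.*

*Proof.* A term of (1) contributes to $W_i$ only if $\mathbf d\le D$, which forces $T_i=1$. By multilinearity, the conditional mean is $\pi_i(\mathbf 1-r)$. Finally,
$$1-\pi_i(\mathbf 1-r)=\sum_{\mathbf d:\,T_i(\mathbf d)=0}\prod_j(1-r_j)^{d_j}r_j^{1-d_j},$$
and every $\mathbf d$ in this sum has at least $k_i(1)$ zeros. □

The last step is the classical property of reliability polynomials (Moore and Shannon, 1956). With independently fitted $\hat m$ and $a=1/\hat e$, the augmented term $\hat m+W_i(Y_i-\hat m)$ has a bias containing one outcome error and at least $k_i(1)$ propensity errors.

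### 4.2 Step 2: The Minimax Estimator

For an integer $k\ge1$, define
$$\kappa=\left(\frac{p-2k\alpha-2\beta}{p+2\alpha+2\beta}\right)_+,\qquad 
\theta=\frac{1-\kappa}2=\min\left\{\frac12,\ \frac{(k+1)\alpha+2\beta}{p+2\alpha+2\beta}\right\}.\tag{3}$$

The estimator is $n^{-1}\sum_iW_iY_i$. When $\kappa=0$, it uses the weights of Step 1 with $1/e$ estimated on about $n$ cells. When $\kappa>0$, it adds corrections on up to $n^{1+\kappa}$ cells. Appendix A gives the construction.

**Theorem 4.2 (upper bound).** *Suppose that $k_i(t)\ge k$ for every node. If $k\alpha+\beta\ge p/2$, then $\mathcal R_n(t)\le Cn^{-1/2}$. If $k\alpha+\beta<p/2$ and $\beta\kappa\le\alpha$, then $\mathcal R_n(t)\le n^{-\theta}(\log n)^C$.*

**Theorem 4.3 (lower bound).** *Suppose that $k_i(t)=k$ for at least $n/\Lambda$ nodes. Then $\mathcal R_n(t)\ge cn^{-1/2}$. If $k\alpha+\beta<p/2$, then $\mathcal R_n(t)\ge n^{-\theta}(\log n)^{-C}$.*

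When both conditions on the cut numbers hold, the root-$n$ rate is therefore attainable exactly when $k\alpha+\beta\ge p/2$. Since $\kappa<1$, the restriction $\beta\kappa\le\alpha$ holds whenever $\beta\le\alpha$. It also holds near the threshold for every ratio $\beta/\alpha$.

The same conclusions hold for $\tau$, with $k$ the smallest cut number over both exposures. For the upper bound, add the two errors. In the lower-bound construction, the potential outcomes under the other exposure are zero.

Although $m_{i,t}$ has $p|B_i|$ arguments, only $p$ appears in (3).

### 4.3 Step 3: Uncertainty

Let $K_{ij}=\mathbf 1\{B_i\cap B_j\ne\emptyset\}$, and let $K^+$ be the positive semidefinite part of $K$, as in Gao and Ding (2025). Let $W_i(t)$ be the weights of Appendix A for exposure $t$, built with $M=0$ and $h_0^p\asymp(\log n)/n$. Put
$$X_i=\{W_i(1)-W_i(0)\}Y_i,\quad \hat\tau=\frac1n\sum_iX_i,\quad \widehat{\mathrm{SE}}^2=\frac1{n^2}\sum_{i,j}K^+_{ij}(X_i-\hat\tau)(X_j-\hat\tau).$$
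Define $X_i^*$ in the same way using the true inverse propensities in Step 1. Set $\sigma_n^2=\operatorname{Var}(n^{-1}\sum_iX_i^*-\tau)$.

**Proposition 4.4.** *Suppose that all cut numbers are at least $k\ge2$, that $k\alpha+\beta>p/2$, and that $\liminf n\sigma_n^2>0$. Then $(\hat\tau-\tau)/\sigma_n\to N(0,1)$ in distribution, and $\widehat{\mathrm{SE}}^2\ge\sigma_n^2-o_p(1/n)$. Hence Wald intervals have at least nominal asymptotic coverage.*

In this regime, the standard error needs no adjustment for propensity estimation. The proof is in Appendix C.

## 5 Rates for Common Exposure Mappings

Table 1 evaluates (3) on a network in which every node has five neighbors.

Table 1: Minimax rates, up to logarithms, for $p=4$ and $\alpha=\beta=1/2$.

| Exposure | $k_i(1)$ | $k_i(0)$ | Rate for $\mu(1)$ | Rate for $\tau$ |
|---|---|---|---|---|
| Own treatment | 1 | 1 | $n^{-1/3}$ | $n^{-1/3}$ |
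| At least one treated neighbor | 5 | 1 | $n^{-1/2}$ | $n^{-1/3}$ |
| At least two | 4 | 2 | $n^{-1/2}$ | $n^{-5/12}$ |
| At least three | 3 | 3 | $n^{-1/2}$ | $n^{-1/2}$ |

The second row is the mapping analyzed in PIN. There, the slow rate comes entirely from the unexposed mean.

When $\beta=0$, the rate has a simple form. It is the larger of $n^{-1/2}$ and the $(k+1)$th power of $n^{-\alpha/(2\alpha+p)}$, the usual rate for estimating the propensity itself.

## 6 Discussion

The minimum cut measures how much protection an exposure mapping gives against propensity error. This protection depends on correct specification, which PIN does not assume. Proposition B.2 shows that without it, the lower bound for $k=1$ applies to every monotone mapping.

Our results concern rates at bounded degree. The weights can be negative, and the constants grow quickly with the size of the neighborhoods. When $\beta\kappa>\alpha$, we prove that root-$n$ estimation is impossible but do not determine the exact exponent. That range, unknown feature densities, and nonmonotone mappings are left for future work.

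## REFERENCES

Anonymous. Robust propagation-integrated inference for observational studies with network interference. Submission to ICLR 2027, 2026.

P. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 2017.

P. Baldi and Y. Rinott. On normal approximations of distributions in terms of dependency graphs. *Annals of Probability*, 1989.

C. Emmenegger, M.-L. Spohn, T. Elmer, and P. Bühlmann. Treatment effect estimation with observational network data using machine learning. *Journal of Causal Inference*, 2025.

L. Forastiere, E. Airoldi, and F. Mealli. Identification and estimation of treatment and interference effects in observational studies on networks. *JASA*, 2021.

M. Gao and P. Ding. Causal inference in network experiments: regression-based analysis and design-based properties. *Journal of Econometrics*, 2025.

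M. Griebel, M. Schneider, and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 1992.

V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

V. Karwa and E. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: power and limitations. *ICML*, 2018.

E. Moore and C. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

E. Ogburn, O. Sofrygin, I. Díaz, and M. van der Laan. Causal inference for social network data. *JASA*, 2024.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

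J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order estimating equations for high-dimensional models. arXiv:1512.02174; *Annals of Statistics*, 45(5), 2017.

S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.

## A The Minimax Estimator: Derivation, Theory and Proof

### A.1 Derivation

**Projections.** Put $M=\lfloor\kappa\log_2n/p\rfloor$, $h_0=1/\lceil n^{1/p}\rceil$, and $h_l=2^{-l}h_0$. The level-$l$ cells are the grid cubes of side $h_l$. Write $\|\cdot\|$ for the supremum norm and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(f)$.

Let $P_l$ be the orthogonal projection in $L^2(f)$ onto functions that are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each level-$l$ cell. Its kernel vanishes across cells and, by scaling, is bounded by $Ch_l^{-p}$. Thus $P_l$ is bounded in supremum norm. Taylor's theorem then gives $\|\phi-P_l\phi\|\le Ch_l^s\|\phi\|_{C^s}$ for $s\in\{\alpha,\beta\}$, and only cellwise smoothness is needed.

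**Folds and batches.** By greedy coloring, partition the nodes into boundedly many folds such that, within each fold, the balls $B_i$ are disjoint and cover at most $n/2$ nodes. Fix a fold. The uncovered nodes provide independent copies of $(H,D)$.

Split these copies into a fixed number of batches with independent Poisson$(N)$ sizes, where $N\asymp n$ and the expected total is at most $n/4$. The supply runs out with exponentially small probability, in which case we report zero. In the analysis we may therefore treat the supply as unlimited.

**Pilot.** From one batch, fit a histogram estimate of $e$ with bins of side about $n^{-1/(2p)}$, and clip it to $[\Lambda^{-1},1]$. On each level-0 cell, let $\tilde a$ be the reciprocal of its value at the center of the cell. Standard exponential bounds and a union bound give, for some $\delta>0$,
$$\|1-e\tilde a\|\le n^{-\delta}$$
with probability $1-O(1/n)$. We condition on such a pilot from now on.

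**Inverse propensities.** Define $\mathcal Ta=a+\tilde aP_0(1-ea)$, and fix an integer $J\ge2(\alpha+\beta)/(p\delta)$. With $P_{-1}=0$, set $a_0=\mathcal T^J0$ and $r_0=1-ea_0$. For $1\le l\le M$, set
$$q_l=\sum_{u=0}^l\{(P_u-P_{u-1})r_0\}\,P_{l-u}r_0,\qquad a_l=\mathcal T^J\big[a_0(1+P_lr_0+q_l)\big],\qquad r_l=1-ea_l.\tag{A.1}$$

These functions have unbiased estimators. If $\hat a$ is unbiased for $a$, then a fresh batch gives the following unbiased estimator of $P_l(1-ea)$:
$$x\mapsto1-\frac1N\sum_{v\in\text{batch}}P_l(x,H_v)D_v\hat a(H_v).\tag{A.2}$$
Build $\hat a_0,\dots,\hat a_M$ by replacing each projection with (A.2), using independent estimates for the different factors of each product. Different values of $l$ and $u$ share batches, so the number of batches is bounded.

**Weights.** Take $\max_i|B_i|$ independent copies of the family $(\hat a_l)_l$, all with the same pilot. Within each ball, give each node a different copy. Put $Z_{j,l}=D_j\hat a_l(H_j)$ for $0\le l\le M$, with $Z_{j,-1}=0$ and $Z_{j,M+1}=1$. The increments $\xi_{j,l}=Z_{j,l}-Z_{j,l-1}$ sum to one over $0\le l\le M+1$.

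For $\mathbf l\in\{0,\dots,M+1\}^{B_i}$, write $|\mathbf l|=\sum_jl_j$ and $\mathbf d(\mathbf l)=(\mathbf 1\{l_j=0\})_j$. With $\mathbf u_j$ the $j$th unit vector, define
$$G(\mathbf l)=T_i(\mathbf d(\mathbf l))+\frac1k\sum_{j:\,1\le l_j\le M}\big\{T_i(\mathbf d(\mathbf l)+\mathbf u_j)-T_i(\mathbf d(\mathbf l))\big\}.$$
Let $F(\mathbf l)=1$ if $|\mathbf l|\le M$, and let $F(\mathbf l)=G(\mathbf l)$ otherwise. The weight is $W_i=\sum_{\mathbf l}F(\mathbf l)\prod_j\xi_{j,l_j}$. Summing the increments gives the equivalent form
$$W_i=\pi_i(Z_{\cdot,0})+\frac1k\sum_j(Z_{j,M}-Z_{j,0})\,\partial_j\pi_i(Z_{\cdot,0})+\sum_{|\mathbf l|\le M}\{1-G(\mathbf l)\}\prod_j\xi_{j,l_j}.\tag{A.3}$$
The factor $1/k$ appears because each of the $k$ nodes in a minimum cut corrects the same product of errors. When $M=0$, only the first term remains.

The estimator is $n^{-1}\sum_iW_iY_i$, clipped to $[-1,1]$.

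### A.2 Theoretical Result

**Lemma A.1.** *Suppose that $\beta\kappa\le\alpha$. For $0\le l\le M$,*
$$\|r_l\|\le Ch_l^\alpha,\qquad |\langle\phi,r_l\rangle|\le C(l+1)h_l^{\alpha+\beta}\|\phi\|_{C^\beta},\qquad \sup_x\mathbb E\hat a_l(x)^2\le C(l+1)^22^{pl}.$$
*The restrictions of $(\hat a_l)_l$ to different level-0 cells are independent.*

### A.3 Proof

**Proof of Lemma A.1.** Every operation after the pilot acts within a level-0 cell. Independence thus follows from the Poisson batch sizes.

Given $\hat a$, the variance of (A.2) is $N^{-1}\int P_l(x,y)^2e(y)\hat a(y)^2f(y)\,dy$. Its second moment is therefore at most $C2^{pl}\{1+\sup_y\mathbb E\hat a(y)^2\}$. Second moments of independent factors multiply, and the two levels in each term of $q_l$ sum to at most $l$. This proves the moment bound.

Applying $\mathcal T$ changes a residual $r$ into $r'=r-e\tilde aP_0r$, so $P_0r'=P_0\{(1-e\tilde a)P_0r\}$. Since $h_M\ge cn^{-2/p}$, the residual $r^{(J)}$ after $J$ applications satisfies
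$$\|r^{(J)}-r\|\le C\|P_0r\|,\qquad \|P_0r^{(J)}\|\le Ch_M^{\alpha+\beta}\|P_0r\|.\tag{A.4}$$

*The case $l=0$.* Let $a^*$ be the cellwise Taylor polynomial of $1/e$ at level 0. Multiplication by $\tilde a$ commutes with $P_0$. Hence $\mathcal T$ preserves the range of $P_0$, and on that range
$$\mathcal Ta-a^*=P_0\{(1-e\tilde a)(a-a^*)\}+\tilde aP_0(1-ea^*).$$
Iterating gives $\|a_0-a^*\|\le Ch_0^\alpha$, and so $\|r_0\|\le Ch_0^\alpha$. The second bound follows from (A.4) and
$$\langle\phi,r_0\rangle=\langle\phi-P_0\phi,r_0\rangle+\langle\phi,P_0r_0\rangle.$$

*The case $l\ge1$.* On each level-0 cell, $a_0-a^*$ is a polynomial of size $O(h_0^\alpha)$. By scaling, its $C^\alpha$ norm on that cell is bounded. The same is then true of $r_0$, so $\|r_0-P_ur_0\|\le Ch_u^\alpha$ for all $u$. The identity
$$r_0^2-q_l=r_0(r_0-P_lr_0)+\sum_{u=0}^l\{(P_u-P_{u-1})r_0\}(r_0-P_{l-u}r_0)$$
now gives $\|r_0^2-q_l\|\le C(l+1)(h_0h_l)^\alpha$.

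Before $\mathcal T^J$ is applied in (A.1), the residual is $(r_0-P_lr_0)+\rho$, where
$$\rho=r_0^3-r_0(r_0-P_lr_0)+(1-r_0)(r_0^2-q_l).$$
Since $h_0^2\le Ch_l$, we have $\|\rho\|\le C(l+1)(h_0h_l)^\alpha$. Also $P_0(r_0-P_lr_0)=0$. By (A.4), it follows that $r_l=(r_0-P_lr_0)+\rho'$ with
$$\|\rho'\|\le C(l+1)(h_0h_l)^\alpha,\qquad\|P_0\rho'\|\le Ch_M^{\alpha+\beta}.$$
This proves the first bound. For the second, write
$$\langle\phi,r_l\rangle=\langle\phi-P_l\phi,r_0-P_lr_0\rangle+\langle\phi-P_0\phi,\rho'\rangle+\langle\phi,P_0\rho'\rangle.$$
The outer terms are at most $Ch_l^{\alpha+\beta}\|\phi\|_{C^\beta}$. The middle term is at most $C(l+1)h_0^{\alpha+\beta}h_l^\alpha\|\phi\|_{C^\beta}$. The condition $\beta\kappa\le\alpha$ gives $h_0^{\alpha+\beta}\le h_0^{(1+\kappa)\beta}\le Ch_l^\beta$. □

**Proof of Theorem 4.2.**

*Observability.* Suppose that $T_i=0$. A nonzero product $\prod_j\xi_{j,l_j}$ has $l_j=M+1$ at every untreated node, and at least one such node exists. Then $F(\mathbf l)=G(\mathbf l)$. Every assignment appearing in $G(\mathbf l)$ lies below $D$, so $G(\mathbf l)=0$. Thus $W_i=0$, and in all cases $W_iY_i=W_iY_i(1)$.

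*Bias.* Given $(H_j,\varepsilon_j)_{j\in B_i}$, the vectors $\xi_{j,\cdot}$ are independent over $j$. Their means, as functions of $H_j$, are $\bar\xi_0=1-r_0$, $\bar\xi_l=r_{l-1}-r_l$ for $1\le l\le M$, and $\bar\xi_{M+1}=r_M$. Therefore
$$\mathbb E[W_iY_i-Y_i(1)]=\sum_{\mathbf l}\{F(\mathbf l)-1\}\,\mathbb E\Big[m_{i,1}(H_{B_i})\prod_j\bar\xi_{l_j}(H_j)\Big].$$
For $\mathbf l\ne0$, let $S=\{j:l_j>0\}$. Apply the second bound of Lemma A.1 in a coordinate of maximal level, and the first bound in the others. The expectation on the right is then at most
$$C(M+1)\,h_0^{|S|\alpha+\beta}\,2^{-\alpha|\mathbf l|-\beta\max_jl_j}\tag{A.5}$$
in absolute value.

If $F(\mathbf l)\ne1$, then $|\mathbf l|>M$ and $T_i(\mathbf d(\mathbf l))=0$, so $|S|\ge k$. There are two cases.

- If $|S|=k$, restoring any one treatment in $S$ restores the exposure. Hence $G(\mathbf l)=1$ unless $\max_jl_j=M+1$.
- If $|S|>k$, then (A.5) contains an extra factor $h_0^\alpha$. This is at most $2^{-\beta M}$ because $\beta\kappa\le\alpha$.

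In both cases, (A.5) is at most $C(M+1)h_0^{k\alpha+\beta}2^{-(\alpha+\beta)M}$. By (3), $k\alpha+\beta+(\alpha+\beta)\kappa\ge p\theta$, with equality when $\kappa>0$. Summing over $\mathbf l$ bounds the bias by $C(M+1)^Cn^{-\theta}$.

*Variance.* Condition on all node variables in the balls of one fold. By (A.3) and Lemma A.1, each $W_iY_i$ has conditional second moment at most $v=C(M+1)^C2^{pM}$. The conditional means depend on disjoint balls, so they are independent.

Two terms are conditionally independent unless their balls have features in a common level-0 cell. This event has probability $O(1/n)$. The sum over the fold therefore has variance at most $Cnv$. After division by $n$, its standard deviation is at most $C(M+1)^Cn^{-\theta}$.

Finally, add the boundedly many folds and use $\operatorname{Var}\mu(1)\le C/n$. The exceptional events cost $O(1/n)$ after clipping. When $\kappa=0$ we have $M=0$, so no logarithm appears. □

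## B The Lower Bound: Derivation, Theory and Proof

For the bound $cn^{-1/2}$, take $e=1/2$, $Y_i(0)=0$, and independent fair signs $Y_i(1)$. If $N_0$ nodes are unexposed, their unseen signs force a conditional absolute error of at least $c\sqrt{N_0}/n$. Since $\mathbb E\sqrt{N_0}\ge\mathbb EN_0/\sqrt n\ge c\sqrt n$, the bound follows.

From now on, assume that $\kappa>0$, and keep $M$ as in Appendix A.

### B.1 Derivation

We construct two priors, indexed by $\sigma=\pm1$. They give opposite means to $\mu(1)$ and nearly the same distribution to the data.

**Targets and cells.** Greedily choose at least $cn$ *target* nodes with cut number $k$ and disjoint balls. For each target $i$, fix a minimum cut $\{i_1,\dots,i_k\}$. By monotonicity, $T_i=1$ requires a treated node in this cut.

Let $\ell=\log n$, and fix a large constant $\nu$. In this appendix, level-$l$ cells have side $s_l=2^{-l}s_0$, where $s_0=1/\lceil(n\ell^\nu)^{1/p}\rceil$ and $0\le l\le M$. Write $c_l(x)$ for the level-$l$ cell containing $x$. Choose disjoint unions of level-0 cells $\Omega_1,\dots,\Omega_k$, each of volume at least $1/(2k)$.

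**Cutoffs.** Let $\varphi_l$ be a smooth $[0,1]$-valued function that vanishes near the level-$l$ cell boundaries and equals one at distance at least $s_l/\ell^2$ from them. Let $\omega_l$ be a similar function that vanishes up to that distance and equals one beyond twice that distance. Their derivatives of order $j$ can be taken to be $O((\ell^2/s_l)^j)$.

Put $\omega=\prod_l\omega_l$. Its derivatives of order $j$ are $O((\ell^2/s_M)^j)$, and it equals one outside a set of volume $O(1/\ell)$. Wherever $\omega\ne0$, every $\varphi_l$ equals one.

**Propensity.** Give each cell $c$ an independent fair sign $\chi_c$. With $\gamma_l=\ell^{-2\alpha-2}s_l^\alpha$, set
$$\frac1{e(x)}=2\prod_{l=0}^M\{1+\gamma_l\chi_{c_l(x)}\varphi_l(x)\},\qquad 
\zeta_l(x)=\frac{\omega(x)\chi_{c_l(x)}}{2\gamma_l\,e(x)}.$$
The logarithm of each factor has $C^\alpha$ norm $O(\ell^{-2})$, so $\|e-1/2\|_{C^\alpha}\to0$. Averaging over the signs gives $\mathbb E\zeta_l(x)=\omega(x)$.

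**Outcomes.** For $\mathbf l\in\mathbb N_0^k$, let $\lambda(\mathbf l)$ be the coefficient of $z^{M-|\mathbf l|}$ in $(1-z)^{k-1}$. It vanishes unless $M-k<|\mathbf l|\le M$. These are the sparse-grid combination coefficients (Smolyak, 1963; Griebel et al., 1992). Define
$$m(x_1,\dots,x_k)=\eta\sum_{\mathbf l}\lambda(\mathbf l)\prod_{j=1}^k\mathbf 1_{\Omega_j}(x_j)\,\zeta_{l_j}(x_j),$$
where $\Gamma=\gamma_0^{k-1}\gamma_M$ and $\eta=\Gamma s_M^\beta\ell^{-k-2\beta}$.

On the support of $\lambda$ we have $\Gamma\le\prod_j\gamma_{l_j}\le C\Gamma$, and $\sum|\lambda|\le C\ell^{k-1}$. On each level-$M$ cell, $\zeta_l$ is a constant multiple of $\omega$. It follows that $\|m\|_{C^\beta}=O(1/\ell)$, and in particular $|m|\le1/2$. By (3),
$$n^{-\theta}\ell^{-C}\le\eta\le Cn^{-\theta}\ell^{-\nu\alpha/p}.\tag{B.1}$$

For each target, use an independent uniform $\varepsilon_i$ to make $Y_i(1)$ a sign with mean $\sigma m(H_{i_1},\dots,H_{i_k})$. All other potential outcomes are zero. Every choice of $(\sigma,\chi)$ satisfies Assumptions 1–3. Let $\mathbb P_\sigma$ denote the mixture over $\chi$.

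### B.2 Theoretical Results

**Lemma B.1.** *If $g_j(l)$ is constant for $l\ge\delta_j$, and $\sum_j\delta_j\le M$, then*
$$\sum_{\mathbf l}\lambda(\mathbf l)\prod_jg_j(l_j)=\prod_jg_j(\delta_j).$$

**Proposition B.2.** *Allow outcomes $Y_i(\mathbf d)$ that depend on all of $\mathbf d_{B_i}$ and satisfy Assumption 3 for each $\mathbf d$. Define $\mu(1)=n^{-1}\sum_i\mathbb E[Y_i\mid T_i=1,H,\varepsilon]$, as in PIN. If $\alpha+\beta<p/2$, then the second bound of Theorem 4.3 holds with $k=1$, whatever the cut numbers.*

### B.3 Proof

**Proof of Lemma B.1.** The sum $\sum_{\mathbf l\ge\mathbf u}\lambda(\mathbf l)$ is the coefficient of $z^{M-|\mathbf u|}$ in $(1-z)^{k-1}(1-z)^{-k}$. It therefore equals one whenever $|\mathbf u|\le M$. With $g_j(-1)=0$, substitute
$$g_j(l)=\sum_{u=0}^{\delta_j}\{g_j(u)-g_j(u-1)\}\mathbf 1\{l\ge u\}$$
and telescope. □

**Proof of Theorem 4.3.**

*Separation.* We have $\mathbb E_\sigma\mu(1)=\sigma\eta'$ with $\eta'\ge c\eta$, because $\int_{\Omega_j}\omega f\ge c$. Given $H$, the potential outcomes of two targets are independent unless their balls share a level-0 cell. That event has probability $O(1/n)$. Their conditional means depend on disjoint balls. Hence $\operatorname{Var}_\sigma\mu(1)\le C/n=o(\eta^2)$.

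It suffices to show that the total variation distance between the two laws of the data tends to zero. The sign of any estimator then misses $\sigma$ with average probability $1/2-o(1)$. Its risk is therefore at least $c\eta$, and (B.1) completes the proof.

The law of $(H,D)$ does not depend on $\sigma$. Call a target *active* if $H_{i_j}\in\Omega_j$ for every $j$ and some node in its cut is treated. Reveal $Y_i(1)$ for all active targets. Every other observed outcome is zero or an independent fair sign.

*Most active targets carry no information.* Let $\delta_v$ be the number of levels at which node $v$ shares its cell with another node. The signs at $H_v$ of levels $l\ge\delta_v$ are *private* to $v$. Call an active target *deep* if $\sum_j\delta_{i_j}>M$.

Consider an active target that is not deep. Condition on $H$, $D$, and all signs except those private to its cut. The private signs of different nodes remain independent. For a node $v$ in the cut and a private level $l$, there are two cases.

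- If $D_v=1$, the likelihood is $e(H_v)$. The prior average of $\zeta_le$ over the private signs is zero, so the conditional mean of $\zeta_l(H_v)$ is zero.
- If $D_v=0$, the likelihood is $1-e(H_v)$. The prior average of $\zeta_l(1-e)$ is $\omega(H_v)\prod_{u<\delta_v}(1+\gamma_u\chi_{c_u(H_v)})$. The conditional mean of $\zeta_l(H_v)$ is thus the same for all private $l$.

At least one node of the cut is treated, so Lemma B.1 shows that $m(H_{i_1},\dots,H_{i_k})$ has conditional mean zero. No other outcome involves these private signs. Given $(H,D)$, the outcome of this target is therefore a fair sign independent of all others. Only deep targets remain.

*The information in one component.* Join two nodes if they share a level-0 cell or belong to the same chosen cut. Given $(H,D)$, the sign families in different level-0 cells are independent. Hence so are the outcomes in different components.

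Consider a component with $L$ nodes and set of deep targets $\mathcal J$. Their outcomes have conditional law
$$q_\sigma(y)=2^{-|\mathcal J|}\sum_{U\subseteq\mathcal J}\sigma^{|U|}b_U\prod_{i\in U}y_i,\qquad b_U=\mathbb E\Big[\prod_{i\in U}m(H_{i_1},\dots,H_{i_k})\,\Big|\,H,D\Big].$$
Since $q_\sigma\ge4^{-|\mathcal J|}$, Parseval's identity gives
$$\mathrm{KL}(q_+,q_-)\le\sum_y\frac{(q_+-q_-)^2}{q_-}\le4^{L+1}\max_{|U|\text{ odd}}b_U^2.\tag{B.2}$$

Expand the product defining $b_U$ into terms $\prod_{i\in U}\prod_j(\omega\chi/e)(H_{i_j})$, with one level chosen for each factor. The absolute coefficients sum to at most $(C\ell^{k-1}\eta/\Gamma)^{|U|}\le C\ell^{k-1}\eta/\Gamma$.

If $|U|$ is odd, then in each term every region $\Omega_j$ contains a sign raised to an odd power. Call its level $l_j$. Flipping this sign changes the posterior density, times the factors $1/e$, by a ratio between $\exp(-CL\gamma_{l_j})$ and $\exp(CL\gamma_{l_j})$. Pairing the configurations related by this flip bounds the expectation in that region by $C^L\gamma_{l_j}$.

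The regions are independent, so these bounds multiply. If $|U|=1$ or $k=1$, then $\prod_j\gamma_{l_j}\le C\Gamma$. Otherwise, $\prod_j\gamma_{l_j}\le\gamma_0^k=2^{\alpha M}\Gamma$. Thus
$$|b_U|\le C^L\ell^k\eta\times\begin{cases}1,&|U|=1\text{ or }k=1,\\2^{\alpha M},&\text{otherwise.}\end{cases}\tag{B.3}$$

*Deep targets are rare.* Condition on the level-0 cells of all nodes, which fixes the components. For one component, put
$$\Theta=\sum_{l=0}^M\big(L-\text{number of level-}l\text{ cells that it occupies}\big).$$
Reveal its features one node at a time. Each node adds to $\Theta$ the number of levels at which it meets an earlier node. Conditionally on the past, this number is at least $u$ with probability at most $CL2^{-pu}$. Hence $\mathbb E2^{p\Theta}\le(CL\ell)^L$.

One deep target forces $\Theta>M$, because its cut nodes lie in different regions. Three deep targets force $\Theta>3M/2$, because $\sum_v\delta_v\le2\Theta$. By (B.2), (B.3) and Markov's inequality, the expected divergence of the component is at most
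$$(CL\ell)^L\ell^{2k}\eta^2\big(2^{-pM}+\mathbf 1\{k\ge2\}\,2^{2\alpha M-3pM/2}\big)\le(CL\ell)^L\ell^{2k}\eta^2n^{-\kappa}.\tag{B.4}$$
The last step uses $\alpha<p/4$, which holds when $k\ge2$ and $\kappa>0$.

*Components are small.* Partition the nodes into blocks: the chosen cuts and the remaining single nodes. Counting spanning trees, a given block lies in a connected set of $u$ blocks with probability at most
$$\binom n{u-1}u^{u-2}(Cs_0^p)^{u-1}\le(C\ell^{-\nu})^{u-1}.$$
With probability $1-o(1)$, no component has more than $\ell$ blocks. On this event, (B.4) bounds the expected total divergence by
$$n^{1-\kappa}\ell^{2k}\eta^2\sum_{u\ge1}(C\ell^2)^{ku}(C\ell^{-\nu})^{u-1}\le C\ell^{4k-2\nu\alpha/p},$$
where we used $\nu>2k$ and (B.1). This tends to zero when $\nu>2kp/\alpha$. Pinsker's inequality, applied conditionally on $(H,D)$, gives the required total variation bound. □

**Proof of Proposition B.2.** Use the same construction with $k=1$. Choose any $cn$ targets with disjoint balls, and let $i_1$ be any node on which $T_i$ depends. Write $Y_i^\circ$ for the sign previously called $Y_i(1)$, and set $Y_i(\mathbf d)=d_{i_1}Y_i^\circ$. This sign is seen only when $D_{i_1}=1$, so the total variation bound is unchanged.

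Target $i$ contributes the following amount to $n\mu(1)$:
$$Y_i^\circ\,e(H_{i_1})\,\frac{\Pr_e(T_i=1\mid D_{i_1}=1,H)}{\Pr_e(T_i=1\mid H)}.$$
The factor $e(H_{i_1})$ cancels the factor $1/e$ in $\zeta_M$. Except with probability $O(1/n)$, no other node of $B_i$ shares the level-0 cell of $i_1$. In that case, wherever $\omega(H_{i_1})\ne0$, changing the level-$M$ sign from $-1$ to $1$ leaves the numerator fixed and lowers the denominator by at least $c\gamma_M$.

Thus $\sigma\mathbb E_\sigma\mu(1)\ge c\eta$. The variance is $O(1/n)$ as before, and the same testing argument applies. □

## C Uncertainty: Proof

**Proof of Proposition 4.4.**

*Expansion.* Fix an exposure, a fold, and a successful pilot. The level-0 arguments of Appendix A apply unchanged to the larger $h_0$. Each application of (A.2) adds variance $O(1/(nh_0^p))$. Hence $\hat r=1-e\hat a_0$ satisfies $\sup_x\mathbb E\hat r(x)^2\le C/\log n$. If $W_i^*$ is the weight using $1/e$, then $\mathbb E(W_i-W_i^*)^2\le C/\log n$.

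Consider $n^{-1}\sum_i(W_i-W_i^*)Y_i$, summed over the fold. Given the batches, its terms are independent, so its expected conditional variance is $o(1/n)$.

By (2), its conditional mean is a combination, with bounded total weight, of integrals of $m_{i,t}\prod_{j\in S}\hat r^{(j)}(x_j)$. Here $|S|\ge2$ and the $\hat r^{(j)}$ are independent copies of $\hat r$. This conditional mean has expectation $O(h_0^{k\alpha+\beta})=o(n^{-1/2})$.

Two values of the integrand are independent unless their arguments share a level-0 cell. Each integral therefore has variance at most $Ch_0^p(\log n)^{-2}=o(1/n)$. Adding the folds and both exposures gives
$$\hat\tau-\tau=\frac1n\sum_iV_i+o_p(n^{-1/2}),\qquad V_i=X_i^*-Y_i(1)+Y_i(0).$$

By Proposition 4.1, $\mathbb E[V_i\mid H,\varepsilon]=0$. The $V_i$ are bounded and have dependency graph $K$. A sum of $n$ bounded variables with a bounded-degree dependency graph and variance at least $cn$ is asymptotically normal (Baldi and Rinott, 1989). This proves the first claim.

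*Conservativeness.* Put $u_i=X_i^*-\mathbb E\tau$. The operator norm of $K^+$ is bounded, $\sum_i(X_i-X_i^*)^2=o_p(n)$, and $\hat\tau-\mathbb E\tau=o_p(1)$. Hence $n^2\widehat{\mathrm{SE}}^2=u^\top K^+u+o_p(n)$.

The vector $u-V$ is a function of $(H,\varepsilon)$, and both $K^+$ and $K^+-K$ are positive semidefinite. Therefore
$$\mathbb E\,u^\top K^+u\ge\operatorname{tr}(K^+\operatorname{Cov}V)\ge\operatorname{tr}(K\operatorname{Cov}V)=n^2\sigma_n^2.$$

Resampling the variables of node $j$ changes $u^\top K^+u$ by at most $C+C\sum_{i\in B_j}|(K^+u)_i|$. The squares of these bounds sum to $O(n)$. The Efron–Stein inequality gives $\operatorname{Var}(u^\top K^+u)=O(n)$. Thus $\widehat{\mathrm{SE}}^2\ge\sigma_n^2-o_p(1/n)$, and the coverage claim follows. □
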